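# A SHARP MAJORANT CONDITION FOR PARTIAL LINEARIZATION WITHOUT LINESEARCH WITH SEPARABLE ARC COSTS OF ANY FINITE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For network problems with separable, possibly nonmonotone, arc costs and nonincreasing disutilities, the partial linearization method without linesearch is known to have at least one equilibrium limit point. We determine when all its limit points are equilibria. For costs of Hölder smoothness $s\in(0,\infty)$ and a nonincreasing stepsize majorant $\{\tau_l\}$, this holds for every network and every run if and only if $\sum_l\tau_l^{1+\min\{s,1\}}<\infty$. Necessity is shown by one network for each $s$, with prescribed path sets. The runs use the method's freedom to split demand between equally short paths. The potential of this network is nonconstant on a connected set of equilibria. In contrast, every majorant works for infinitely differentiable data, and also for parallel arcs with continuous costs of bounded variation.

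## KEYWORDS

Network Equilibrium, Partial Linearization, Stepsize Majorant, Limit Points, Morse–Sard Theorem

## 1. INTRODUCTION

Many models of traffic and data flows assign to each arc a cost depending on its own flow only. Their equilibria are the stationary points of a potential (Beckmann et al 1956). The partial linearization method (Mine et al 1981) suits these models, since its direction is obtained from shortest paths. Konnov, Laitinen and Pinyagina (KLP below) combined it with a stepsize rule of the kind developed in (Konnov 2018a; Konnov 2018b). The steps are bounded by a majorant $\tau_l\to0$, whose index advances only when an Armijo-type test fails. They proved that some limit point is an equilibrium, and that all are when the potential is convex. We ask how far the first assertion can be strengthened without convexity.

For methods with vanishing steps, stationarity of all limit points is usually derived from a summability condition (Bertsekas et al 2000) or from the Morse–Sard theorem (Benaïm et al 2005). The second route is limited by functions that are nonconstant on a connected critical set (Whitney 1935; Hajłasz 2003). Ríos-Zertuche (2020) used such a set to obtain noncritical limit points of the subgradient method on a nonsmooth function. We borrow his plan of climbing along the critical set and descending outside it. The divergent conditional gradient sequences in (Bolte et al 2024) are of another kind, since all their limit points are solutions.

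Whitney-type examples prescribe a function on a fractal set and then extend it. This technique does not preserve the form of a network potential, which is a sum of functions of single linear forms. A sum $f(x)+f(y)$ can have an interval of critical values (Ferrera 2022), but it is constant on each connected critical set. One might therefore expect smooth separable costs to exclude the phenomenon.

Separability does protect parallel networks with costs of bounded variation (Theorem 1). For general networks, however, we construct a connected set of equilibria of varying potential with costs of any finite smoothness (Theorem 2). We then find the exact condition on a nonincreasing majorant when ties may be resolved arbitrarily (Theorem 3 and Corollary 1). It is the same for Lipschitz costs as for costs with any fixed positive number of continuous derivatives.

## 2. NETWORK EQUILIBRIUM PROBLEMS AND THE METHOD

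We use the model of KLP. A directed network has an arc set $A$ and a set $W$ of origin-destination (O/D) pairs. Each pair $w$ has a prescribed set of paths $P_w$ and demand bounds $0\le\hat\gamma_w<\check\gamma_w<\infty$. Path flows $x$ and demands $y$ range over the polytope

$$U=\Big\{u=(x,y)\ \Big|\ x\ge0,\ \sum_{p\in P_w}x_p=y_w\in[\hat\gamma_w,\check\gamma_w],\ w\in W\Big\}.$$

The flow $f_a$ is the total flow of the paths through arc $a$. The arc costs $c_a(f_a)$ are continuous. The path cost $g_p(x)$ is their sum along $p$, and $G=(g_p)$. The disutilities $h_w(y_w)$ are continuous and nonincreasing, as in the direction finding algorithm and the examples of KLP. All these functions are considered on a compact interval containing zero and every possible flow. The potential is

$$\psi(u)=\sum_{a\in A}\int_0^{f_a}c_a(t)\,dt-\sigma(y),\qquad \sigma(y)=\sum_{w\in W}\int_0^{y_w}h_w(t)\,dt.$$

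The set $U^0$ of equilibria consists of the points $u\in U$ with $\langle\psi'(u),u'-u\rangle\ge0$ for all $u'\in U$.

Let $Z(u)$ be the set of minimizers of $\langle G(x),\bar x\rangle-\sigma(\bar y)$ over $\bar u\in U$, and let $\pi_w=\min_{p\in P_w}g_p(x)$. A point $\bar u\in U$ lies in $Z(u)$ exactly when, for all $w\in W$ and $p\in P_w$,

$$\bar x_p>0\Rightarrow g_p(x)=\pi_w,\qquad \bar y_w>\hat\gamma_w\Rightarrow h_w(\bar y_w)\ge\pi_w,\qquad \bar y_w<\check\gamma_w\Rightarrow h_w(\bar y_w)\le\pi_w.\tag{1}$$

In particular, the demand may be divided among the shortest paths in any way.

**Method PLWLS**

*Step 0.* Fix $u^0\in U$, $\beta\in(0,1)$ and a majorant $\tau_l\in(0,1)$ with $\tau_l\to0$. Put $k=l=0$ and take $\lambda_0\in(0,\tau_0]$.

*Step 1.* Take $\bar u^k\in Z(u^k)$ and put $d^k=\bar u^k-u^k$. Stop if $\langle\psi'(u^k),d^k\rangle=0$. Otherwise put $u^{k+1}=u^k+\lambda_kd^k$.

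*Step 2.* The step *succeeds* if

$$\psi(u^{k+1})-\psi(u^k)\le\beta\lambda_k\langle\psi'(u^k),d^k\rangle,\tag{2}$$

and *fails* otherwise. After a success take $\lambda_{k+1}\in[\lambda_k,\tau_l]$. After a failure take $0<\lambda_{k+1}\le\min\{\lambda_k,\tau_{l+1}\}$ and increase $l$ by one. Increase $k$ by one and return to Step 1.

A *run* is an infinite sequence generated in this way. For a nonincreasing majorant, the largest choice $\lambda_k=\tau_l$ is always permitted.

For $s=i+\alpha$, with an integer $i\ge0$ and $0<\alpha\le1$, we denote by $\Lambda^s$ the class of functions whose $i$th derivative is $\alpha$-Hölder. Thus $\Lambda^1$ is the Lipschitz class.

## 3. SUFFICIENT CONDITIONS

The gap function

$$\Gamma(u)=\max_{\bar u\in U}\{\langle G(x),x-\bar x\rangle-\sigma(y)+\sigma(\bar y)\}$$

is continuous and nonnegative. Since $\sigma$ is concave, it vanishes exactly on $U^0$. Put

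$$\omega(\lambda)=\max\{|\langle G(x+t(x'-x))-G(x),x'-x\rangle| : u,u'\in U,\ 0\le t\le\lambda\}.$$

Then $\omega(\lambda)\to0$ as $\lambda\to0$, and $\omega(\lambda)=O(\lambda^{\min\{s,1\}})$ for costs in $\Lambda^s$. For $\bar u\in Z(u)$, $d=\bar u-u$ and $\lambda\in(0,1]$, concavity of $\sigma$ gives

$$\psi(u+\lambda d)-\psi(u)\le-\lambda\Gamma(u)+\lambda\omega(\lambda),\qquad \langle\psi'(u),d\rangle\le-\Gamma(u).\tag{3}$$

The following lemma and parts (a) and (b) of Theorem 1 adapt the standard arguments cited in the introduction. Part (c) uses the network structure.

**Lemma 1** *Let $u^{k+1}=u^k+\lambda_k(\bar u^k-u^k)$, where $\bar u^k\in Z(u^k)$, $\lambda_k\in(0,1)$ and $\lambda_k\to0$.*

*(i) Every number strictly between $\liminf\psi(u^k)$ and $\limsup\psi(u^k)$ belongs to $\psi(U^0)$.*

*(ii) If $\psi(u^k)$ converges and some limit point belongs to $U^0$, then all limit points do.*

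**Proof.** (i) If $v\notin\psi(U^0)$, there is $\varepsilon>0$ such that $\Gamma\ge\varepsilon$ wherever $|\psi-v|\le\varepsilon$. For large $k$ we have $|\psi(u^{k+1})-\psi(u^k)|<\varepsilon$ and $\omega(\lambda_k)<\varepsilon$. Then (3) excludes $\psi(u^k)\le v<\psi(u^{k+1})$, so $v$ is crossed upwards only finitely often.

(ii) Suppose that a limit point $u$ is not in $U^0$. Take a ball of radius $2\varepsilon$ around $u$ on which $\Gamma$ is bounded away from zero. By (3), every late step from this ball lowers $\psi$ by at least $c\|u^{k+1}-u^k\|$, with a fixed $c>0$. Infinitely often the sequence comes within $\varepsilon$ of $u$ and then leaves the ball. Each such passage lowers $\psi$ by at least $c\varepsilon$, which contradicts convergence. □

**Theorem 1** *All limit points of every run of PLWLS are equilibria under each of the following conditions.*

*(a) $\sum_l\tau_l\omega(\tau_l)<\infty$.*

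*(b) All $c_a$ and $h_w$ have $n-1$ continuous derivatives, where $n$ is the total number of paths.*

*(c) There is a set $A_0\subset A$ such that each path contains exactly one arc of $A_0$, the costs on $A_0$ have bounded variation, and the other costs are zero. This includes networks of parallel arcs with costs of bounded variation.*

**Proof.** If only finitely many steps fail, then $\lambda_k$ is bounded away from zero, and (2) and (3) give $\Gamma(u^k)\to0$. Suppose that infinitely many steps fail. Then $\lambda_k\to0$, because $\lambda_k\le\tau_l$ throughout. Along the failed steps,

$$(1-\beta)\Gamma(u^k)<\lambda_k^{-1}[\psi(u^{k+1})-\psi(u^k)]-\langle\psi'(u^k),d^k\rangle\to0.$$

Hence some limit point is an equilibrium, as in KLP. By Lemma 1(ii), it remains to show that $\psi(u^k)$ converges.

*Case (a).* The potential rises only at failed steps. By (3), the failure with index $l$ raises it by at most $\tau_l\omega(\tau_l)$. A bounded sequence with summable increases converges.

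*Case (b).* An equilibrium is a critical point of the restriction of $\psi$ to the relative interior of a face of $U$. The faces have dimension at most $n$, and $\psi$ is of class $C^n$. The critical values of a $C^n$ function of at most $n$ variables form a null set (Morse 1939). Now apply Lemma 1(i).

*Case (c).* A continuous function of bounded variation takes almost every value only finitely many times (Banach 1925). Fix $t$ such that all the sets $\{c_a=t\}$, $a\in A_0$, and $\{h_w=t\}$ are finite. For $\delta>0$ put

$$\phi_\delta(r)=\min\{1,\max\{0,(r-t)/\delta\}\}.$$

Replace $c_a$, $a\in A_0$, by $\phi_\delta\circ c_a$, and replace $h_w$ by $\phi_\delta\circ h_w$. Each path cost $g_p$ becomes $\phi_\delta(g_p)$, so (1) is preserved. Thus Lemma 1(i) applies to the same sequence $\{u^k\}$ and the new potential $\psi_\delta$. As $\delta\to0$, this potential converges uniformly to

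$$V_t(u)=\sum_{a\in A_0}\operatorname{mes}\{r\in[0,f_a]:c_a(r)>t\}-\sum_{w\in W}\operatorname{mes}\{r\in[0,y_w]:h_w(r)>t\}.$$

Divide $U$ into finitely many cells. Two points share a cell if they lie in the relative interior of the same face, and each $f_a$, $a\in A_0$, and each $y_w$ has the same position ($<$, $=$ or $>$) relative to every point of its level set.

Let $\liminf V_t(u^k)<v<\limsup V_t(u^k)$. For small $\delta$, Lemma 1(i) gives an equilibrium $u_\delta$ of the modified problem with $\psi_\delta(u_\delta)=v$. Along some sequence $\delta\to0$ we have $u_\delta\to u$, and $V_t(u)=v$.

Take $u'$ in the cell of $u$ and put $e=u'-u$. For small $\delta$, every constraint active at $u_\delta$ is active at both $u$ and $u'$. Hence $\pm e$ are feasible directions at $u_\delta$, and $\langle\psi_\delta'(u_\delta),e\rangle=0$.

If $f_a$ differs at $u$ and $u'$, then $c_a-t$ has a constant nonzero sign on the closed interval between these flows. For small $\delta$, the modified cost of $a$ at $u_\delta$ is therefore $1$ or $0$ according to this sign. The same holds for the demands. Consequently,

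$$V_t(u')-V_t(u)=\langle\psi_\delta'(u_\delta),e\rangle=0.$$

So $V_t$ equals $v$ on a whole cell. Only finitely many numbers $v$ have this property, and hence $V_t(u^k)$ converges. This holds for almost every $t$.

Finally, let $T$ bound all $|c_a|$ and $|h_w|$. Since $\sum_{a\in A_0}f_a=\sum_wy_w$, we have $\psi=\int_{-T}^TV_t\,dt$. Dominated convergence shows that $\psi(u^k)$ converges. □

## 4. CONNECTED SETS OF EQUILIBRIA WITH VARYING POTENTIAL

We first build a function whose variables store the binary digits of its value. Two digits of weight $2^{-j-1}$ can be exchanged for one of weight $2^{-j}$ without leaving the critical set, while a very small digit can be created by a very short jump. The digits are laid out as in the reflected Gray code.

Fix $s>0$ and put

$$\rho=2^{-1/(1+s)},\qquad r_j=\rho^j,\qquad m=\lceil3+3s\rceil,\qquad\theta=\rho^m\le1/8.$$

Then $r_j^{1+s}=2^{-j}$. Choose an even $C^\infty$ function $\eta$ with $0<\eta\le1/8$ on $(-1/8,1/8)$ and $\eta=0$ elsewhere. Put $b=1/\int\eta^2$ and $\chi(t)=b\int_{-\infty}^t\eta^2$. Choose a $C^\infty$ function $\kappa$ equal to $-bt^3/6$ for $|t|\le1/4$ and to zero for $|t|\ge3/8$.

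The map $S(t)=(1-\theta-|t|)/\theta$ sends each of the intervals $I_\pm=\pm[1-2\theta,1]$ onto $[-1,1]$. We have $S\ge1$ on $I_0=[-1+2\theta,1-2\theta]$, and $S(t)\le-1$ for $|t|\ge1$. With $S^n$ denoting iterates, define

$$M=\sum_{n\ge0}2^{-mn}\chi\circ S^n,\qquad N=\sum_{n\ge0}2^{-mn}\kappa\circ S^n,\qquad Y=\sum_{n\ge0}\theta^n\eta\circ S^n,$$

$$F(t,v)=M(t)+N(t+v)+N(t-v)-2N(t).$$

The function $Y$ is continuous, $0\le Y\le1$, $Y(\pm1)=0$, and $Y=\theta\,Y\circ S$ on $I_\pm$.

**Lemma 2** *(i) $M',N'\in\Lambda^s$.*

*(ii) For $t\in I_0$ we have $F(t,0)=\chi(t)+2^{-m}$ and $\nabla F(t,0)=(\chi'(t),0)$. For $|t|\le1/2$,*

$$F(t,\eta(t))=\chi(t)-bt\eta(t)^2+2^{-m},\qquad\nabla F(t,\eta(t))=(0,-2bt\eta(t)).$$

*For $|v|\le1/8$ we have $F(-1/2,v)=2^{-m}$ and $\nabla F(-1/2,v)=0$.*

*(iii) Near $I_\pm\times[-\theta,\theta]$ we have $F(t,v)=\chi(t)+2^{-m}F(S(t),v/\theta)$. Here $\chi=0$ near $I_-$ and $\chi=1$ near $I_+$.*

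*(iv) $\partial_1F(t,Y(t))=0$ for all $t\in[-1,1]$.*

**Proof.** (i) Composition with $S$ preserves the class of $C^\infty$ functions that are constant on each of the rays $t\le-1$ and $t\ge1$. So all terms of $M$ and $N$ are smooth. The derivative of order $p\ge1$ of the $n$th term is $O(\theta^{n(1+s-p)})$ and is supported in $\{|S^n|\le1/2\}$. These sets are disjoint, since $|S^n(t)|\le1/2$ implies $|S^{n'}(t)|\ge1$ for all $n'>n$.

Write $s=i+\alpha$ as in Section 2. Both series can be differentiated $i+1$ times. The derivative of order $i+1$ of the $n$th term changes over a distance $d$ by at most

$$C\min\{\theta^{n\alpha},\theta^{n(\alpha-1)}d\}\le Cd^\alpha.$$

At most two terms contribute for any given pair of points, which proves (i).

(ii) On $I_0\supset[-3/4,3/4]$ we have $M=\chi+2^{-m}$, $N=\kappa$ and $Y=\eta$. The first assertion follows because $F$ is even in $v$. The second follows from the first when $|t|\ge1/8$, and otherwise from the identity $F(t,v)=\chi(t)-btv^2+2^{-m}$ for $|t|,|v|\le1/8$. The third holds because $\chi$ and $\kappa$ vanish on $[-5/8,-3/8]$.

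(iii) Use $M=\chi+2^{-m}M\circ S$ and $N=\kappa+2^{-m}N\circ S$. The numbers $t$ and $t\pm v$ have the same sign and absolute values greater than $1/2$. Thus $\kappa$ vanishes at them, and $S(t+v)$, $S(t-v)$ are the two numbers $S(t)\pm v/\theta$.

(iv) The continuous function $e(t)=|\partial_1F(t,Y(t))|$ vanishes on $I_0$ by (ii). On $I_\pm$, part (iii) gives $e(t)=\theta^se(S(t))$. Hence its maximum over $[-1,1]$ is zero. □

Put $F_j(t,v)=2^{-j}F(t/r_j,v/r_j)$. For each *class* $i\in\{0,\dots,m-1\}$ introduce two *registers*. A register $R$ is a triple of variables $(\xi_R,\xi_R',v_R)$, and $i(R)$ denotes its class. Its *successors* are the two registers of class $i(R)+1$ modulo $m$. For every register $R$ and each successor $R'$ introduce two more variables $q_{RR'},q_{RR'}'$. We obtain a function of $14m$ variables,

$$\Phi=\sum_R\big[F_{i(R)}(\xi_R,v_R)-F_{i(R)}(\xi_R',v_R)\big]+b\sum_{R,R'}q_{RR'}q_{RR'}'(v_{R'}-\rho v_R).\tag{4}$$

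A *free curve* is a continuous curve in $[-1,1]^{14m}$ along which $\nabla\Phi=0$ and $\Phi$ is constant.

Consider a register of class $i$. Its *levels* are $i,i+m,i+2m,\dots$. Let $E$ be a finite set of its levels. We call its level $j$ *admissible* for $E$ if $j$ exceeds every element of $E$. For such $j$ define the isometries

$$T_n^\pm(t)=\pm((1-\theta)r_n-t),\qquad T_{E,j}=T_i^\pm\circ T_{i+m}^\pm\circ\dots\circ T_{j-m}^\pm,$$

where the sign in $T_n^\pm$ is plus exactly when $n\in E$. For $j=i$ the composition is the identity. Introduce local coordinates for the register by

$$[t,t',v]_{E,j}=\big(T_{E,j}(r_jt),\ T_{\emptyset,j}(r_jt'),\ r_jv\big).$$

The map $T_n^\pm$ sends $[-r_{n+m},r_{n+m}]$ onto $r_nI_\pm$. By Lemma 2(iii), the difference $F_n(T_n^\pm(t),v)-F_{n+m}(t,v)$ is constant near $[-r_{n+m},r_{n+m}]^2$. It equals $2^{-n}$ for the plus sign and zero for the minus sign. Therefore, for $(t,t',v)$ near $[-1,1]^3$, the term of the register in (4) equals

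$$\sum_{n\in E}2^{-n}+2^{-j}\big(F(t,v)-F(t',v)\big).\tag{5}$$

Let $K_E$ consist of the following points:

1. $[t,t,Y(t)]_{E,j}$, where $|t|\le1$ and $j$ is admissible for $E$;
2. if $E\ne\emptyset$, also $[t,-t,0]_{E\setminus\{j\},j}$, where $j=\max E$ and $1/2\le t\le1-2\theta$.

The curves of the first kind are nested, because

$$[t,t,Y(t)]_{E,j}=[S(t),S(t),Y(S(t))]_{E,j+m}\qquad(t\in I_-).$$

The segment of the second kind ends at $[1,1,0]_{E,j+m}$, which lies on one of these curves. So $K_E$ is path connected. By (5) and Lemma 2(ii), (iv), the term of the register has zero gradient and value $\sum_{n\in E}2^{-n}$ on $K_E$.

We say that the register *holds* $E$ when its variables lie in $K_E$. At a *rest point*, every register holds some set and all variables $q,q'$ vanish. Rest points are critical for $\Phi$. Any two rest points with the same held sets are joined by a free curve.

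Suppose that $R$ holds $E$ at a rest point and that $j$ is admissible. The *lift of level $j$* is the segment

$$[t,-1/2,0]_{E,j},\qquad-1/2\le t\le1/2,\tag{6}$$

with the variables outside $R$ fixed. It leads from $K_E$ to $K_{E\cup\{j\}}$. Only $\xi_R$ changes, and it travels the distance $r_j$. Along the lift, $\Phi=\text{const}+2^{-j}\chi(t)$, and all partial derivatives except $\partial\Phi/\partial\xi_R$ vanish.

The next lemma provides the exchange of digits.

**Lemma 3** *At a rest point, let $R$ hold $E$, let $j$ be admissible for $E$, and let both successors of $R$ hold sets with largest element $j+1$. Then a free curve leads to a rest point at which $j$ has been added to $E$ and $j+1$ has been removed from both successors. The other held sets are unchanged.*

**Proof.** Let a successor $R'$ hold $E'\cup\{j+1\}$, where $j+1\notin E'$. As $t$ goes from $-1/2$ to $1/2$, place $R$ and each successor $R'$, respectively, at

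$$[t,-1/2,\eta(t)]_{E,j}\qquad\text{and}\qquad[-t,-1/2,\eta(t)]_{E',j+1}.$$

Put $\nu(t)=-2t\eta(t)$ and, for both successors,

$$q_{RR'}=\sqrt{r_{j+1}^s|\nu(t)|},\qquad q_{RR'}'=q_{RR'}\operatorname{sign}\nu(t).$$

Keep the other variables fixed. The endpoints are rest points with the required held sets. We check that this curve is free.

Since $v_{R'}=\rho v_R$, the derivatives with respect to these four variables $q,q'$ vanish. The remaining products in (4) have two zero factors, so their gradients vanish. By Lemma 2(ii) and the evenness of $\eta$, all derivatives with respect to $\xi$ and $\xi'$ vanish as well. Finally,

$$\frac{\partial\Phi}{\partial v_{R'}}=br_{j+1}^s\big(\nu(-t)+\nu(t)\big)=0,\qquad\frac{\partial\Phi}{\partial v_R}=b\nu(t)\big(r_j^s-2\rho r_{j+1}^s\big)=0,$$

because $2\rho^{1+s}=1$. By (5), the three registers contribute a constant plus $2^{-j}(\chi(t)+\chi(-t))=2^{-j}$. Hence $\Phi$ is constant. □

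We now define a recursive procedure. It may be called at a rest point if $j$ is admissible for the set held by $R$ and no register holds a level greater than $j$.

**Procedure Add$(R,j)$.** Do one of the following.

1. Follow a free curve to the start of the lift (6), and perform the lift.
2. Call Add$(R',j+1)$ for the two successors in turn, and then follow the curve of Lemma 3.

By induction, the inner calls satisfy the calling condition. A completed call adds $j$ to the set held by $R$ and restores all other held sets.

To obtain the final objective, introduce two variables $\zeta_{R,\varepsilon,1}$ and $\zeta_{R,\varepsilon,2}$ for each register $R$ and each sign $\varepsilon=\pm1$. We call them *springs*, and call $\zeta_{R,\varepsilon,n}-\varepsilon\xi_R$ the *stretch* of a spring. With one further variable $z_0$, put

$$\Psi_1=\Phi+\frac12\sum_{R,\varepsilon,n}(\zeta_{R,\varepsilon,n}-\varepsilon\xi_R)^2,\qquad\Psi=\Psi_1+z_0.$$

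The vector $z$ of all $22m+1$ variables ranges over a box. The variables of $\Phi$ lie in $[-2,2]$, the springs in $[-2,8]$, and $z_0$ in $[0,1]$. The added variables will be needed in Section 5.

**Theorem 2** *For every $s>0$ there is a network with $O(1+s)$ arcs and O/D pairs, two prescribed paths per pair, positive separable costs in $\Lambda^s$ and zero disutilities, whose potential is nonconstant on a connected set of equilibria.*

**Proof.** The definition of $F$ and the identity

$$24\,qq'v=\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'(v+\varepsilon q+\varepsilon'q')^3$$

give a representation

$$\Psi(z)=\sum_{i=1}^{L}\varphi_i\Big(\sum_w\varepsilon_{iw}z_w\Big),\qquad\varepsilon_{iw}\in\{0,1,-1\},\quad\varphi_i'\in\Lambda^s,\quad L=O(m).$$

Take nodes $0,\dots,L$, and join $i-1$ to $i$ by an arc $a_i$ and a parallel bypass. For each variable $z_w\in[\underline z_w,\overline z_w]$ create an O/D pair. Join its origin to node $0$, and join node $L$ to its destination. Put $\hat\gamma_w=\overline z_w-\underline z_w$, $\check\gamma_w=\hat\gamma_w+1$ and $h_w=0$. The path $p_w^\pm$ uses $a_i$ if $\varepsilon_{iw}=\pm1$, and uses the bypass otherwise.

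Identify the face $y=\hat\gamma$ of $U$ with the box by

$$x_{p_w^+}=z_w-\underline z_w,\qquad x_{p_w^-}=\overline z_w-z_w.$$

Then $f_{a_i}=\sum_w\varepsilon_{iw}z_w+e_i$ with constants $e_i$. Put $c_{a_i}(f)=C+\varphi_i'(f-e_i)$, and give all other arcs the cost $C$. Choose $C$ so that all costs are positive. On this face,

$$\psi=\Psi+\text{const},\qquad g_{p_w^+}-g_{p_w^-}=\partial\Psi/\partial z_w.\tag{7}$$

Since the path costs exceed the disutilities, (1) forces $\bar y=\hat\gamma$. The equilibria on the face are therefore exactly the stationary points of $\Psi$ on the box. In particular, a critical point of $\Phi$ in $[-1,1]^{14m}$, completed by zero stretches and $z_0=0$, is an equilibrium.

Let $R_0$ have class $0$. Fix a rest point at which all held sets are empty, and another at which $R_0$ holds $\{0\}$ and the other sets are empty. The values of $\Phi$ there are $0$ and $1$. For any $J$, execute Add$(R_0,0)$ using lifts exactly at level $J$. This joins the two points by finitely many free curves and jumps of length $r_J$.

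In a compact metric space, two points joined by chains with arbitrarily small steps belong to the same connected component. Apply this to the critical set of $\Phi$ in $[-1,1]^{14m}$. □

## 5. NECESSITY OF THE MAJORANT CONDITION

We now apply PLWLS to the network of Theorem 2. Throughout this section $\beta\in(0,1)$ is arbitrary, the majorant is nonincreasing, $\lambda_k=\tau_l$, and

$$\sum_l\tau_l^{1+\min\{s,1\}}=\infty.\tag{8}$$

We start on the face $y=\hat\gamma$, at a fixed rest point with all held sets empty and $z_0=1$. From now on, rest points and free curves are understood to have zero stretches.

The iterates stay on this face. By (1) and (7), $\bar z_w$ is the lower bound if $\partial\Psi/\partial z_w>0$, the upper bound if $\partial\Psi/\partial z_w<0$, and any point of its interval otherwise. In particular, a zero stretch can always be kept zero by choosing $\bar\zeta=\varepsilon\bar\xi$. We do so unless stated otherwise.

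We have $z_0^{k+1}=(1-\lambda_k)z_0^k>0$ and $\langle\psi'(u^k),d^k\rangle\le-z_0^k$, so the method never stops. Test (2) is equivalent to

$$D_k:=\Psi_1(z^{k+1})-\Psi_1(z^k)-\beta\langle\nabla\Psi_1(z^k),z^{k+1}-z^k\rangle\le(1-\beta)\lambda_kz_0^k.$$

Thus a step with $D_k\le0$ succeeds.

At a rest point the method can wait, keeping all variables except $z_0$ fixed. These steps succeed and make $z_0$ arbitrarily small. Neither $D_k$ nor the choices available to the other variables depend on $z_0$. Hence, by waiting before a planned finite sequence of steps, *we can make all of its steps with $D_k>0$ fail*. We use this without further comment.

**Lemma 4** *(i) The method can follow a free curve to its end in finitely many steps without changing $l$.*

*(ii) If $r_j\le\tau_l$, it can perform a lift of level $j$ while increasing $l$ by exactly one.*

*(iii) From a rest point it can reach a rest point with the same held sets and any larger value of $l$.*

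**Proof.** From a critical point of $\Phi$ in $[-1,1]^{14m}$ with zero stretches, one step can change the variables of $\Phi$ by any amounts of absolute value at most $\tau_l$. For (i), subdivide the curve accordingly. All steps have $D_k=0$. For (ii), cross the lift in one step, for which $D_k=2^{-j}>0$.

For (iii), take any register and an admissible level $j$ with $r_j\le\tau_{l+1}$. Move to the start of its lift, perform the lift, and return in one step. The return has $D_k=-2^{-j}$, so $l$ has increased by exactly one. Repeat as needed. □

A lift made in one step gains at most $\tau_l^{1+s}$. For $s>1$ this is too little, since (8) only gives $\sum_l\tau_l^2=\infty$. Instead we let two springs pull $\xi_R$ uphill in turn, which will gain an amount of order $\tau_l^2$ per failure. Put $\delta_l=4\tau_l/(1-\tau_l)$.

**Lemma 5** *Suppose that an integer $Q\ge1$ satisfies*

$$\tau_l\le r_j/12,\qquad Q\tau_{l+Q}\ge r_j,\qquad\delta_{l+Q}>\sqrt{1-\beta}\,\delta_l,\qquad\delta_{l+Q}\ge2r_j^s\max\chi'.\tag{9}$$

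*Then a lift of level $j$ begun with index $l$ can be completed with index at most $l+Q+1$.*

**Proof.** Write $\xi=\xi_R$, and let $\varepsilon=\pm1$ be the slope of $T_{E,j}$. Along (6),

$$\varepsilon\xi=r_jt+\text{const},\qquad\varepsilon\,\partial\Phi/\partial\xi=r_j^s\chi'(t).$$

The other variables of $\Phi$ have zero derivatives, and we keep them fixed. We use the two springs belonging to $(R,\varepsilon)$.

In a step of size $\tau_n$, $n\ge l$, a zero stretch can be changed to $\delta_{n+1}$. Indeed, $\delta_{n+1}/\tau_n\le6$, so the choice $\bar\zeta=\varepsilon\bar\xi+\delta_{n+1}/\tau_n$ belongs to $[-2,8]$. In the first step, keep $\xi$ fixed and give one spring the stretch $\delta_{l+1}$. This step has $D_k>0$ and fails.

Suppose now that the index is $n\in\{l+1,\dots,l+Q\}$, that $t<1/8$, and that the two stretches are $\delta_n$ and $0$. For the stretched spring $\zeta$ we have

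$$\partial\Psi/\partial\zeta=\delta_n>0,\qquad\varepsilon\,\partial\Psi/\partial\xi=r_j^s\chi'(t)-\delta_n<0.$$

Hence $\bar\zeta=-2$ and $\varepsilon\bar\xi=2$. The new stretch of this spring is $(1-\tau_n)\delta_n-4\tau_n=0$. Since $|\xi|\le1$, the quantity $\varepsilon\xi$ increases by an amount between $\tau_n$ and $3\tau_n$. By (9), $t$ increases by an amount between $1/Q$ and $1/4$.

*Case 1. The new value of $t$ is less than $1/8$.* Then $(n-l)/Q<5/8$, so $n<l+Q$. In the same step, give the other spring the stretch $\delta_{n+1}$. The function $\Phi$ does not decrease, and $3\tau_nr_j^s\chi'(t)\le\delta_n^2/2$. Therefore

$$D_k\ge\tfrac12(\delta_{n+1}^2-\delta_n^2)+\beta\big(\delta_n^2-3\tau_nr_j^s\chi'(t)\big)\ge\tfrac12\big(\delta_{n+1}^2-(1-\beta)\delta_n^2\big)>0.$$

The step fails, and the same situation recurs with index $n+1$ and the springs exchanged.

*Case 2. The new value of $t$ is at least $1/8$.* Keep the other stretch zero. Now $t\in[1/8,3/8]$, all stretches vanish, and the index is at most $l+Q+1$. The remainder of the lift is a free curve.

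Case 1 requires $n<l+Q$, so Case 2 eventually occurs. □

**Lemma 6** *There are indices $l_1<l_2<\dots$ and levels $j_1\le j_2\le\dots$, with $\sum_n2^{-j_n}=\infty$, such that any lift of level $j_n$ begun with index $l_n$ can be completed with index at most $l_{n+1}$.*

**Proof.** *Case 1. $s\le1$.* Put $l_n=n$, and let $j_n$ be the least $j$ with $r_j\le\tau_n$. Then $2^{-j_n}\ge(\rho\tau_n)^{1+s}$. The assertion follows from (8) and Lemma 4(ii).

*Case 2. $s>1$.* Put $\vartheta=\sqrt{1-\beta}$ and

$$B_i=\{l:\vartheta^{i+1}<\delta_l\le\vartheta^i\},\qquad i\ge0.$$

These are consecutive finite intervals of integers, possibly empty, which cover all large indices. For $l\in B_i$ we have $\vartheta^{i+1}/5\le\tau_l\le\vartheta^i/4$. Hence (8) gives $\sum_i|B_i|\vartheta^{2i}=\infty$.

Let $j(i)$ be the least $j\ge0$ with $2r_j^s\max\chi'\le\vartheta^{i+1}$, and put $Q_i=\lceil5r_{j(i)}\vartheta^{-i-1}\rceil$. The levels $j(i)$ are nondecreasing. With constants independent of $i$,

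$$r_{j(i)}\asymp\vartheta^{i/s},\qquad2^{-j(i)}\asymp\vartheta^{i(1+1/s)}\asymp(Q_i+1)\vartheta^{2i}.$$

Since $s>1$, we have $r_{j(i)}/\vartheta^i\to\infty$. Thus, for large $i$, any $Q_i+1$ consecutive elements of $B_i$ satisfy (9) with $j=j(i)$ and $Q=Q_i$.

Cut each such $B_i$ into as many blocks of this length as possible. Let $l_n$ be the first index of the $n$th block and $j_n$ its level. Lemma 5 applies to every block, and

$$\sum_n2^{-j_n}\ge\sum_{i\text{ large}}\Big(\frac{|B_i|}{Q_i+1}-1\Big)2^{-j(i)}=\infty,$$

because $\sum_i2^{-j(i)}<\infty$. □

**Theorem 3** *Fix $s>0$ and take the network of Theorem 2 with the initial point above. For every $\beta\in(0,1)$ and every nonincreasing majorant satisfying (8), the points $\bar u^k\in Z(u^k)$ can be chosen so that PLWLS with $\lambda_k=\tau_l$ generates a run whose limit points include a nondegenerate segment disjoint from $U^0$. The values $\psi(u^k)$ do not converge.*

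**Proof.** We construct a finite cycle that begins and ends at a rest point with all held sets empty.

*Ascent.* Choose $n$ with $l_n$ at least the current index, and execute Add$(R_0,0)$ by the following rule. In a call of level $j<j_n$, use the recursive alternative. In a call of level $j=j_n$, raise the index to $l_n$ by Lemma 4(iii), perform the lift by Lemma 6, and increase $n$ by one. Follow all free curves by Lemma 4(i). Since the levels $j_n$ are nondecreasing, a call with $j>j_n$ never occurs.

Each lift raises $\Phi$ by $2^{-j_n}$, while the other operations have no net effect on $\Phi$. As $\Phi$ is bounded on the box and $\sum_n2^{-j_n}=\infty$, only finitely many lifts occur. So $n$ stays bounded, the binary recursion has bounded depth, and the procedure ends. Now $R_0$ holds $\{0\}$ and the other held sets are empty.

*Descent.* Raise the index until $\tau_l\le1/12$. Along a free curve, return the other registers to their initial positions and move $R_0$ to the upper end of its lift of level $0$. On this lift,

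$$\xi_{R_0}=t,\qquad\partial\Psi/\partial\xi_{R_0}=\chi'(t)\ge0.$$

We may therefore choose $\bar\xi_{R_0}=-2$, keeping the other variables of $\Phi$ fixed, for as long as $t>-1/8$. Each step reduces $t$ by an amount between $\lambda_k$ and $3\lambda_k\le1/4$.

Whatever the outcomes of the tests, $l\le k$, so $\lambda_k\ge\tau_k$. By (8), $\sum_k\tau_k=\infty$. Hence the descent ends after finitely many steps, with $t\in[-3/8,-1/8]$. A free curve then leads to a rest point with all held sets empty.

Repeat this cycle indefinitely. Every cycle increases $l$, so $\lambda_k\to0$. Also $z_0^k\to0$, because $\sum_k\lambda_k=\infty$. The descents cross the same segment with steps tending to zero, so each of its points with $|t|<1/8$ and $z_0=0$ is a limit point. At these points $\xi_{R_0}$ is interior to its interval and $\partial\Psi/\partial\xi_{R_0}>0$. They are not equilibria, and $\psi$ is not constant on them. □

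Together with Theorem 1(a), this gives the exact condition.

**Corollary 1** *Let $0<s<\infty$, let $\beta\in(0,1)$, and let the majorant be nonincreasing. The following assertions are equivalent.*

*(i) For every network problem of Section 2 with arc costs in $\Lambda^s$, all limit points of every run of PLWLS are equilibria.*

*(ii) $\sum_l\tau_l^{1+\min\{s,1\}}<\infty$.*

For example, a geometric majorant, as used in the computations of KLP, satisfies Theorem 1(a) for all continuous costs. The majorant $\tau_l=(l+2)^{-1/2}$ fails for every finite $s$, although it works for infinitely differentiable data.

For integer $s$, our network has $132s+134$ paths, and its costs have $s-1$ continuous derivatives. So the number of derivatives required in Theorem 1(b) is optimal up to a constant factor as the number of paths grows.

## 6. CONCLUSION

For separable costs of any finite Hölder smoothness, we found exactly which nonincreasing majorants allow "some limit point" to be replaced by "all limit points" in the nonconvex theorem of KLP. Over all networks, finite smoothness beyond Lipschitz continuity does not relax the condition. On parallel arcs with continuous costs of bounded variation, every majorant works.

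The counterexample uses nonmonotone costs, prescribed path sets, and a chosen division of demand between equally short paths. We have not determined whether the same threshold holds when each demand must be assigned to a single shortest path, or when all paths of the graph are available.
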